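\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\REV}{\mathcal{R}}
\newcommand{\FAST}{\mathcal{S}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\IM}{\operatorname{Im}}

\title{Persistence of excitation for reversible switched systems\\
and the continued fraction of the duty cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how regular a switching signal can be if one noise-free experiment is to identify every reversible discrete-time linear switched system of bounded dimension. For two modes interleaved as evenly as possible, the answer is given by the continued fraction of the duty cycle. If the duty cycle is rational and has $K$ digits, the largest identifiable dimension lies between $\lfloor K/4\rfloor-1$ and $12K+4$, whatever the period. If it is irrational, every dimension $n$ is identifiable, and the length of the shortest experiment lies between the denominators of the convergents of index $n/12-O(1)$ and $4n+O(\log n)$. The latter signals contain only $k+1$ patterns of length $k$. For $D$ modes, the least number of patterns that allows identification in all dimensions is exactly $(D-1)k+1$. For sufficiently fast sampling, a uniformly recurrent signal works in all dimensions if and only if no nontrivial integer combination of the times spent in the modes stays bounded.
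\end{abstract}

\section{Introduction}

This paper is about the switching signal in an identification experiment for a \emph{discrete-time linear switched system} (DTLSS). Such a system has one Markov-parameter for each word of discrete modes. An experiment involves only those Markov-parameters whose words occur in the switching signal.

Petreczky and Bako \cite{PB} call an input persistently exciting if the response to it determines all the Markov-parameters. For systems of dimension $n$, their inputs contain every word of length $2n+1$, and they leave the search for weaker conditions to future work. For arbitrary DTLSSs of unbounded dimension no word can be spared, since a system may have a single non-zero Markov-parameter. That example needs singular matrices, however. It does not apply to the \emph{reversible} systems singled out in \cite{PB}, whose state matrices are invertible.

We therefore go to the opposite extreme. Take two modes, fix the fraction $\alpha$ of time spent in the second one, and interleave the modes as evenly as possible. This is the signal produced by a first-order sigma-delta modulator with constant input. It contains at most $k+1$ of the $2^k$ words of length $k$. \emph{Up to which dimension does it identify all reversible systems, and how long does this take?}

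\textbf{Contribution of the paper.}
Throughout, the switching signal is known, the initial state is zero, the data are exact, and a bound on the dimension is given. No stability is assumed, and the individual modes need not be minimal.

We show that each digit of the continued fraction of $\alpha$ accounts, up to absolute constants, for one state dimension. For rational $\alpha$, the largest dimension in which all reversible systems can be identified is of the order of the number of steps of Euclid's algorithm (Theorem~\ref{th:rat}). The sizes of the digits are irrelevant. For irrational $\alpha$, all dimensions can be identified, and dimension $n$ takes as long as the denominator of a convergent of index $\Theta(n)$ (Theorem~\ref{th:irr}). The negative parts come from one family of systems, built from the quaternions, which is invisible for all duty cycles at once.

Two further results hold for any number $D$ of modes. If the state matrices are close enough to the identity, the order of the modes hardly matters. Every recurrent signal with rationally independent duty cycles works, and for uniformly recurrent signals we give a necessary and sufficient condition (Theorem~\ref{th:fast}). Finally, a signal which works for reversible systems of all dimensions contains at least $(D-1)k+1$ words of length $k$, and this bound is attained (Theorem~\ref{th:few}). For two modes, every signal attaining it needs experiments of length at least exponential in $n$.

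\textbf{Motivation of the system class.}
Sampling a continuous-time switched system with period $h$ gives state matrices $e^{hF_q}$, provided that switches occur at sampling instants. These matrices are always invertible, and they are close to the identity when $h$ is small. They thus fall into the two classes considered here.

\textbf{Related work.}
The closest work is \cite{PB}. Its finite input for a general reversible system depends on that system, and its universal inputs require stability and a positive weight for every word of length at most $2n+1$. The finite-sample results of \cite{SRD,RPD} use i.i.d.\ switching. Methods which identify the modes separately, such as \cite{VV}, need minimal modes and long dwell times. The conditions of \cite{Mu} concern switched regression models.

On the combinatorial side, the return words of Sturmian and Arnoux--Rauzy sequences are known to generate the free group \cite{Tree}, and the images of their factors in finite groups are studied in \cite{Density}. Our positive results for reversible systems use this generation property. Lemma~\ref{lem:ladder} turns it into a bound in terms of the state dimension. The parameter count in Lemma~\ref{lem:generic} follows an idea of Sontag \cite{Sontag}. The lower bound $(D-1)k+1$ is a variant of Tijdeman's bound for sequences with rationally independent frequencies \cite{Tij}. The use of quaternions is suggested by the quaternion square-tiled surface \cite{HS,MY}, and by infinite groups in which all primitive words in two generators have order four \cite{BH}. We know of no earlier link between continued fractions and the dimension of the switched systems that an experiment can identify.

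\textbf{Outline of the paper.}
The systems and the notion of excitation are introduced in \S\ref{sec:sys}. Classical facts on evenly interleaved signals are collected in \S\ref{sec:bal}. The results are stated in \S\ref{sec:main} and derived there from five lemmas, which are proved in Appendix~\ref{sec:app}.

\textbf{Notation.}
The set of modes is $Q=\{1,\ldots,D\}$, $D\ge2$, and $Q^*$ is the set of finite words over $Q$. A \emph{switching signal} is an infinite word $\sigma=q_0q_1\cdots$. A \emph{factor} of a word is a finite block of consecutive letters, and $P_\sigma(k)$ is the number of distinct factors of $\sigma$ of length $k$. We write $|v|$ for the length of $v$, $v^\infty$ for $vvv\cdots$, and $[v]\in\mathbb{Z}^D$ for the vector which counts the occurrences of each mode in $v$. A signal is \emph{recurrent} if each of its factors occurs infinitely often, and \emph{uniformly recurrent} if each occurs with bounded gaps. The matrix norm is the spectral norm.

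\section{Linear switched systems}
\label{sec:sys}

Fix the numbers $m,p\ge1$ of inputs and outputs.

\begin{Definition}
A DTLSS of dimension $n$ is a system
\[
\Sigma:\qquad x_{t+1}=A_{q_t}x_t+B_{q_t}u_t,\qquad y_t=C_{q_t}x_t,\qquad x_0=0,
\]
with $q_t\in Q$, $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$ and $y_t\in\mathbb{R}^p$. It is \emph{reversible} if all the matrices $A_q$ are invertible.
\end{Definition}

For $v=q_1\cdots q_k$ put $A_v=A_{q_k}\cdots A_{q_1}$, the empty product being the identity. Thus $A_{vv'}=A_{v'}A_v$. The input-output map $f$ of $\Sigma$ has the \emph{Markov-parameters}
\[
S^f(qvq')=C_{q'}A_vB_q,\qquad q,q'\in Q,\ v\in Q^*,
\]
and its response is
\begin{equation}\label{eq:conv}
y_t=\sum_{j=0}^{t-1}S^f(q_j\cdots q_t)\,u_j .
\end{equation}
The Markov-parameters and $f$ determine each other \cite{PBS}. Whenever we evaluate $S^f$ on the factors of a word, we mean those of length at least two.

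\begin{Definition}[Model classes]
The class $\REV_n$ consists of the input-output maps of reversible DTLSSs of dimension at most $n$. For $0<\varepsilon<1$, the subclass $\FAST_{n,\varepsilon}$ consists of the maps which have a realization of dimension at most $n$ with $\|A_q-I\|\le\varepsilon$ for all $q$.
\end{Definition}

By parallel connection, the difference of two maps in $\REV_n$ lies in $\REV_{2n}$, and the difference of two maps in $\FAST_{n,\varepsilon}$ lies in $\FAST_{2n,\varepsilon}$. The next definition is that of \cite{PB}, with the prior knowledge made explicit.

\begin{Definition}[Persistence of excitation]
A finite or infinite input $(q_0,u_0)(q_1,u_1)\cdots$ is \emph{persistently exciting} for a class of input-output maps if distinct maps of the class have distinct responses to it. A finite or infinite word $q_0q_1\cdots$ is \emph{exciting} for the class if this holds for some choice of $u_0,u_1,\ldots$
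\end{Definition}

Call $u_0,u_1,\ldots$ \emph{generic} if its scalar entries are algebraically independent over $\mathbb{Q}$. Independent samples from a distribution with a density are almost surely generic. The following lemma reduces excitation to a question about words. Put
\[
d_n=2Dn(n+m+p).
\]

\begin{Lemma}\label{lem:generic}
Let $f$ and $f'$ have realizations of dimension at most $n$, and suppose that $S^f$ and $S^{f'}$ differ on some factor of a word $z$. If the switching word contains $d_n+1$ disjoint occurrences of $z$ and the continuous input is generic, then the responses of $f$ and $f'$ differ.
\end{Lemma}

We call $z$ a \emph{test word} for a class if the Markov-parameters of any two distinct maps of the class differ on some factor of $z$. All our positive results are obtained from test words. Hence they hold \emph{for every generic continuous input}.

\section{Overview of balanced switching signals}
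\label{sec:bal}

In this section $D=2$. We name the modes so that mode $2$ is not the more frequent one.

\begin{Definition}[Balanced signal]
Let $0<\alpha\le1/2$. A switching signal is \emph{balanced with duty cycle $\alpha$} if it has the same factors as the signal
\[
q_t=1+\lfloor (t+1)\alpha\rfloor-\lfloor t\alpha\rfloor,\qquad t\ge0 .
\]
\end{Definition}

Expand $\alpha$ as a continued fraction $[0;a_1,a_2,\ldots]$, so that $a_1\ge2$. If $\alpha$ is rational, the expansion ends with a digit $a_K\ge2$, and we say that $\alpha$ \emph{has $K$ digits}. For as long as there are digits, define the \emph{standard words}
\begin{equation}\label{eq:std}
s_0=1,\qquad s_1=1^{a_1-1}2,\qquad s_k=s_{k-1}^{a_k}s_{k-2}\quad(k\ge2).
\end{equation}
Each is a prefix of the next. The length $L_k=|s_k|$ is the denominator of the $k$th convergent of $\alpha$. In particular, $L_k\ge\varphi^k$ with $\varphi=(1+\sqrt5)/2$.

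\begin{Theorem}[\cite{MH}, {\cite[Chapter 2]{Lot}}]\label{th:known}
Let $\sigma$ be balanced with duty cycle $\alpha$.
\begin{enumerate}
\item If $\alpha$ is rational with $K$ digits, then $\sigma$ is a shift of $s_K^\infty$.
\item If $\alpha$ is irrational, then the factors of $\sigma$ are the factors of the words $s_k$. For $L_k\le\ell<L_{k+1}$, every factor of length $L_{k+1}+L_k+\ell-1$ contains every factor of length $\ell$.
\end{enumerate}
Moreover, up to exchanging the modes, the balanced signals with irrational duty cycle are exactly the signals with $k+1$ factors of length $k$ for every $k$.
\end{Theorem}

Since $L_{k+1}+2L_k\le L_{k+3}$, for irrational $\alpha$ we obtain that
\begin{equation}\label{eq:rec}
\text{every factor of length $L_{k+3}$ contains every factor of length $L_k$.}
\end{equation}

\section{Main results of the paper}
\label{sec:main}

We first treat balanced signals and arbitrary reversible systems with two modes. We then turn to general signals and to any number of modes.

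\subsection{Excitation by a duty cycle}

\begin{Theorem}[Rational duty cycles]\label{th:rat}
Let $D=2$, and let $\sigma$ be balanced with a rational duty cycle which has $K$ digits.
\begin{enumerate}
\item If $4n+4\le K$, then a finite prefix of $\sigma$ is exciting for $\REV_n$.
\item If $n\ge12K+5$, then not even the whole of $\sigma$ is exciting for $\REV_n$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Irrational duty cycles]\label{th:irr}
Let $D=2$, and let $\sigma$ be balanced with an irrational duty cycle. For every $n\ge1$, some prefix of $\sigma$ is exciting for $\REV_n$. The length $T_\sigma(n)$ of the shortest such prefix satisfies
\[
T_\sigma(n)\le L_{4n+7+2\lceil\log_2(d_n+1)\rceil},
\]
and, if $n\ge41$,
\[
T_\sigma(n)>L_{\lfloor (n-41)/12\rfloor}.
\]
\end{Theorem}

The positive parts rest on the following idea. Along longer and longer prefixes, the reachable subspace grows and the unobservable subspace shrinks. If neither changes while a prefix reappears, then both are invariant under the transition matrix between the two appearances. With enough such matrices, they are invariant under every mode.

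\begin{Definition}[Returns and ladders]
A word $r$ is a \emph{return} of $v$ in a finite or infinite word $v'$ if $rv$ is a prefix of $v'$. A \emph{ladder of height $N$} is a sequence of words $v_0,\ldots,v_N$, each a prefix of the next, such that $v_0$ contains every mode. The ladder is \emph{adapted} to a reversible DTLSS if the following holds for each $i<N$: every subspace which is invariant under $A_r$ for all returns $r$ of $v_i$ in $v_{i+1}$ is invariant under $A_q$ for all $q\in Q$.
\end{Definition}

An invariant subspace of an invertible matrix is also invariant under its inverse. Hence, if for each $i$ the returns of $v_i$ in $v_{i+1}$ generate the free group on $Q$, then the ladder is adapted to every reversible DTLSS.

\begin{Lemma}\label{lem:ladder}
Let $D\ge2$. Let $f$ be realized by a reversible DTLSS of dimension at most $N$, let $v_0,\ldots,v_N$ be a ladder adapted to it, and let $s\in Q^*$. If $S^f$ vanishes on all factors of $v_Nsv_N$, then $f=0$.
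\end{Lemma}

The negative parts rest on the next lemma. Note that the map $f_K$ does not depend on the duty cycle.

\begin{Lemma}\label{lem:blind}
Let $D=2$. For each $K\ge1$ there is a non-zero map $f_K\in\REV_{12K+5}$ such that, for all digits $a_1\ge2$ and $a_2,\ldots,a_K\ge1$, the Markov-parameters of $f_K$ vanish on every factor of $s_K^\infty$.
\end{Lemma}

\begin{proof}[Proof of Theorems \ref{th:rat} and \ref{th:irr}]
We first show that $s_{4n+4}$, when it is defined, is a test word for $\REV_n$.

Let $k\ge2$. By \eqref{eq:std}, the word $s_{k+2}$ begins with $s_{k+1}s_k=s_k^{a_{k+1}}s_{k-1}s_k$. Furthermore, $s_{k-1}s_k=s_{k-1}^{a_k+1}s_{k-2}$ begins with $s_{k-1}^{a_k}s_{k-2}=s_k$. Hence $s_{k+2}$ also begins with $s_ks_k$. So $s_k$ and $s_{k+1}$ are both returns of $s_k$ in $s_{k+2}$. Running \eqref{eq:std} backwards shows that they generate the free group on $\{1,2\}$.

It follows that $v_i=s_{2i+2}$, $0\le i\le2n$, is a ladder adapted to every reversible DTLSS. By \eqref{eq:std} we have $s_{4n+4}=v_{2n}sv_{2n}$ for a word $s$ which ends with $s_{4n+1}$. Lemma~\ref{lem:ladder}, applied to the difference of two maps in $\REV_n$, shows that $s_{4n+4}$ is a test word.

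Suppose that $\alpha$ is rational. If $4n+4\le K$, the test word occurs infinitely often in $\sigma$, and Lemma~\ref{lem:generic} applies. If $n\ge12K+5$, then $f_K\in\REV_n$, and by \eqref{eq:conv} the maps $f_K$ and $0$ have the same response for every continuous input. This proves Theorem~\ref{th:rat}.

Suppose that $\alpha$ is irrational, and put $j=\lceil\log_2(d_n+1)\rceil$. Each $s_{k+2}$ contains two disjoint copies of $s_k$. Hence $s_{4n+4+2j}$ contains $2^j\ge d_n+1$ disjoint copies of the test word. By \eqref{eq:rec}, so does the prefix of $\sigma$ of length $L_{4n+7+2j}$. Lemma~\ref{lem:generic} gives the upper bound.

For the lower bound, put $K=\lfloor(n-5)/12\rfloor\ge3$. By \eqref{eq:rec}, every prefix of $\sigma$ of length at most $L_{K-3}$ is a factor of $s_K$. Such a prefix cannot distinguish $f_K\in\REV_n$ from $0$.
\end{proof}

\begin{Remark}[Interpretation]
A long period does not by itself help. The duty cycle $b/(2b+1)=[0;2,b]$, $b\ge2$, uses both modes about equally often and has period $2b+1$. Yet one fixed system of dimension at most $29$ is invisible for every $b$. In contrast, ratios of Fibonacci numbers reach a dimension proportional to the logarithm of the period. For irrational $\alpha$ with bounded digits we have $\log T_\sigma(n)=\Theta(n)$, and large digits make $T_\sigma(n)$ grow as fast as one likes.
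\end{Remark}

\begin{Remark}[Stability does not help]
Multiplying all $A_q$ by $\gamma>0$ multiplies $S^f(v)$ by $\gamma^{|v|-2}$. The negative parts therefore remain true for systems which are also $l_1$-stable in the sense of \cite{PB}.
\end{Remark}

\begin{Remark}[Estimating the Markov-parameters of absent words]
Let $z$ be a test word for $\REV_n$. Suppose that convergent estimates of $S^f$ on the factors of $z$ are available, for instance from correlations as in \cite{PB}. Fit them by least squares over a compact set of reversible systems of dimension $n$ which contains a realization of $f$. Every limit point of the minimizers agrees with $f$ on the factors of $z$, and hence realizes $f$. So all Markov-parameters of the fitted systems converge to those of $f$, including those whose words never occur in the experiment.
\end{Remark}

\subsection{Excitation under fast sampling}

From now on $D\ge2$ is arbitrary. The \emph{duty cycles} of $\sigma$ are the entries of $\lim_{t\to\infty}[q_0\cdots q_{t-1}]/t$, if this limit exists.

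\begin{Definition}[Resonance]
A switching signal is \emph{resonant} if there is a non-zero $c\in\mathbb{Z}^D$ such that $c^T[q_0\cdots q_t]$ is bounded in $t$.
\end{Definition}

Eventually periodic signals are resonant. So is the Thue--Morse signal, which is aperiodic but is a concatenation of the blocks $12$ and $21$.

\begin{Theorem}[Fast sampling]\label{th:fast}
Let $\sigma$ be a switching signal.
\begin{enumerate}
\item If $\sigma$ is resonant, then there is an $n$ such that $\sigma$ is not exciting for $\FAST_{n,\varepsilon}$ for any $\varepsilon$.
\item Suppose that $\sigma$ is uniformly recurrent and not resonant, or that $\sigma$ is recurrent and has duty cycles which are linearly independent over $\mathbb{Q}$. Then for each $n$ there is an $\varepsilon$, depending only on $\sigma$ and $n$, such that a finite prefix of $\sigma$ is exciting for $\FAST_{n,\varepsilon}$.
\end{enumerate}
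\end{Theorem}

The proof uses two more lemmas. The first one also underlies Lemma~\ref{lem:blind}. Given maps $g_q$, $q\in Q$, of a set to itself, we write $g_v=g_{q_1}\circ\cdots\circ g_{q_k}$ for $v=q_1\cdots q_k$.

\begin{Lemma}\label{lem:fun}
Let $g_q$, $q\in Q$, be bijections of $\mathbb{R}^e$. Let $\mathcal{P}$ be a finite-dimensional space of real functions on $\mathbb{R}^e$ which is closed under $G\mapsto G\circ g_q$ for all $q$, and let $F\in\mathcal{P}$. Then there is a reversible DTLSS with state-space $\mathcal{P}$ and $A_qG=G\circ g_q$ whose Markov-parameter at $v$ has the entry $F(g_v(0))$ in position $(1,1)$ and zeros elsewhere.
\end{Lemma}

\begin{Lemma}\label{lem:near}
Let $r_1,\ldots,r_D$ be words such that $[r_1],\ldots,[r_D]$ are linearly independent. There is an $\varepsilon\in(0,1)$, depending only on these words, with the following property. If $\|A_q-I\|\le\varepsilon$ for all $q$, then every subspace invariant under $A_{r_1},\ldots,A_{r_D}$ is invariant under all $A_q$.
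\end{Lemma}

\begin{proof}[Proof of Theorem \ref{th:fast}]
\emph{Part 1.} Choose a non-zero $c\in\mathbb{Z}^D$ and an integer $b$ such that $|c^T[v]|\le b$ for all factors $v$ of $\sigma$. Apply Lemma~\ref{lem:fun} with $g_q(x)=x+c_q$ on $\mathbb{R}$, with the space of polynomials of degree at most $2b+1$, and with $F(x)=\prod_{l=-b}^{b}(x-l)$. The numbers $F(g_v(0))=F(c^T[v])$ vanish on the factors of $\sigma$, but not on all words. So we obtain a non-zero map whose response is always zero.

Here $A_q=\exp(c_q\partial)$, where $\partial$ is differentiation. As $\partial$ is nilpotent, its matrix has arbitrarily small norm in a suitable basis. Hence the map lies in $\FAST_{2b+2,\varepsilon}$ for every $\varepsilon$.

\emph{Part 2.} Let $v$ be a prefix of $\sigma$. We claim that the vectors $[r]$, where $r$ ranges over the returns of $v$ in $\sigma$, span $\mathbb{R}^D$. Otherwise some non-zero $c\in\mathbb{Z}^D$ is orthogonal to all of them. Then $c^T[q_0\cdots q_{t-1}]=0$ whenever $v$ occurs at position $t$. Under the first hypothesis these positions have bounded gaps, so $\sigma$ is resonant. Under the second there are infinitely many of them, so $c$ is orthogonal to the vector of duty cycles. Either conclusion is a contradiction. In particular, every mode occurs in $\sigma$.

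Let $v_0$ be a prefix containing every mode. Given $v_i$, choose a longer prefix $v_{i+1}$ in which $v_i$ has $D$ returns with linearly independent count vectors. Let $\varepsilon$ be the least of the numbers provided by Lemma~\ref{lem:near} for $i=0,\ldots,2n-1$. Then the ladder $v_0,\ldots,v_{2n}$ is adapted to every DTLSS with $\|A_q-I\|\le\varepsilon$ for all $q$.

By recurrence, $\sigma$ has a prefix $z=v_{2n}sv_{2n}$, and $z$ occurs infinitely often. By Lemma~\ref{lem:ladder}, $z$ is a test word for $\FAST_{n,\varepsilon}$. Lemma~\ref{lem:generic} completes the proof.
\end{proof}

\begin{Remark}[Dwell time]
The hypotheses of Part 2 are preserved if each letter of $\sigma$ is held for a fixed number of samples. So a minimum dwell time is no obstacle under fast sampling. For general reversible systems it can be one. Take $g_1(x)=-x$, $g_2(x)=1-x$ and $F(x)=x^3-x$ in Lemma~\ref{lem:fun}. Every factor $v$ of a concatenation of the blocks $11$ and $22$ has $g_v(0)\in\{-1,0,1\}$, whereas $g_{2121}(0)=2$. Hence no such concatenation is exciting for $\REV_4$. In particular, $\FAST_{n,\varepsilon}$ cannot be replaced by $\REV_n$ in Part 2.
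\end{Remark}

\subsection{The least number of switching patterns}

\begin{Theorem}\label{th:few}
If $\sigma$ is exciting for $\REV_n$ for every $n$, then
\[
P_\sigma(k)\ge(D-1)k+1\qquad\text{for all }k .
\]
For every $D\ge2$, some such signal attains equality for all $k$. If $D=2$, every signal with $P_\sigma(k)=k+1$ for all $k$ is exciting for every $\REV_n$, and it satisfies $T_\sigma(n)>\varphi^{\lfloor(n-41)/12\rfloor}$ for $n\ge41$.
\end{Theorem}

\begin{proof}
Since $P_\sigma(0)=1$, the bound follows if $P_\sigma(k+1)-P_\sigma(k)\ge D-1$ for all $k\ge0$. Suppose that this fails for some $k$. Introduce rational unknowns $c_q$ for $q\in Q$, and $\psi(v)$ for the factors $v$ of length $k$. For each factor of length $k+1$, written as $vq=q'v'$ with $q,q'\in Q$, impose the equation
\[
\psi(v')-\psi(v)=c_q .
\]
The solution space has dimension at least $D+P_\sigma(k)-P_\sigma(k+1)\ge2$. Following $\sigma$ shows that every solution with $c=0$ has constant $\psi$. Hence there is a solution with $c\ne0$, which we scale to be integral. Summing the equations along $\sigma$ shows that $c^T[q_0\cdots q_t]$ is bounded. This contradicts Part 1 of Theorem~\ref{th:fast}, because $\FAST_{n,\varepsilon}\subseteq\REV_n$.

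For equality, let $\tau$ be the substitution which maps each mode $q<D$ to the two-letter word $1\,(q+1)$, and maps $D$ to $1$. Its fixed point $\sigma=\lim_k\tau^k(1)$ is an Arnoux--Rauzy sequence. It is uniformly recurrent and has $P_\sigma(k)=(D-1)k+1$ \cite{AR,DJP}.

Every word $\tau^{k+1}(q)$ begins with $\tau^k(1)$. Hence $\tau^{k+1}(v)$ is a return of $\tau^k(1)$ in $\sigma$ for every prefix $v$ of $\sigma$. Finitely many prefixes generate the free group on $Q$, since every mode occurs. Moreover, $\tau$ maps this group onto itself, since its image contains $1$ and each word $1\,(q+1)$. So finitely many returns of $\tau^k(1)$ generate the free group.

We can thus choose, among the words $\tau^k(1)$, a ladder of height $2n$ which is adapted to every reversible DTLSS. As in the proof of Theorem~\ref{th:fast}, recurrence and Lemmas~\ref{lem:generic} and~\ref{lem:ladder} show that $\sigma$ is exciting for $\REV_n$.

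The last assertion follows from Theorems~\ref{th:known} and~\ref{th:irr} and from $L_k\ge\varphi^k$.
\end{proof}

\section{Conclusions}

Reversible switched systems can be identified with switching signals that contain only linearly many patterns. For balanced two-mode signals, the identifiable dimension is governed by the number of continued fraction digits which the experiment resolves. Under fast sampling, resonance is the only obstruction among uniformly recurrent signals.

We have not closed the gap between the constants $1/12$ and $4$ in Theorem~\ref{th:irr}. We also do not know whether signals with the fewest patterns must need exponentially long experiments when $D\ge3$, or under fast sampling. Quantitative bounds for noisy data remain to be found.

\appendix
\section{Technical proofs}
\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
We may assume that the input is finite. Let $M$ be the number of scalar entries of its continuous part. Put $S=S^f-S^{f'}$, and choose a factor $v$ of $z$ and indices $i,j$ with $S(v)_{ij}\ne0$. The word $v$ occupies disjoint time intervals $[t_l,t'_l]$, $l=0,\ldots,d_n$, listed in increasing order.

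Suppose that the responses agree. By \eqref{eq:conv}, the $i$th outputs at the times $t'_l$ give $d_n+1$ homogeneous linear equations in the entries of the input. Their coefficients are integer polynomials in the entries of the two realizations, of which there are at most $d_n$. In the $l$th equation, $(u_{t_l})_j$ has the non-zero coefficient $S(v)_{ij}$, and $(u_{t_{l'}})_j$ is absent for $l'>l$.

We solve this triangular system for the $d_n+1$ entries $(u_{t_l})_j$. It follows that all $M$ entries lie in a field generated over $\mathbb{Q}$ by at most $d_n+(M-d_n-1)=M-1$ numbers. This contradicts their algebraic independence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ladder}]
For a word $v$ define
\[
\XX(v)=\sum_{\xi q}A_{\xi q}^{-1}\IM B_q,\qquad
\NN(v)=\bigcap_{\xi q}\ker C_qA_\xi ,
\]
where $\xi q$ ranges over the non-empty prefixes of $v$, with $\xi\in Q^*$ and $q\in Q$. Along the ladder, $\XX(v_i)$ increases and $\NN(v_i)$ decreases. So the integers
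\[
\delta_i=\dim\XX(v_i)+\operatorname{codim}\NN(v_i)
\]
are non-decreasing. If $r$ is a return of $v$ in $v'$, then $r\xi q$ is a prefix of $v'$ for each prefix $\xi q$ of $v$. Since $A_{r\xi}=A_\xi A_r$, this gives
\begin{equation}\label{eq:ret}
A_r^{-1}\XX(v)\subseteq\XX(v'),\qquad A_r\NN(v')\subseteq\NN(v).
\end{equation}

Write $v_N=\xi q\eta$, and let $\xi'q'$ be any non-empty prefix of $v_N$. Then
\begin{equation}\label{eq:block}
C_{q'}A_{\xi'}\;A_{v_Ns}\;A_{\xi q}^{-1}B_q=S^f(q\,\eta\, s\,\xi'q'),
\end{equation}
and the word on the right is a factor of $v_Nsv_N$. The hypothesis therefore yields
\begin{equation}\label{eq:incl}
A_{v_Ns}\XX(v_N)\subseteq\NN(v_N).
\end{equation}
In particular $\dim\XX(v_N)\le\dim\NN(v_N)$, and so $\delta_N\le N$.

Suppose that $f\ne0$. Then some $B_q$ is non-zero, and $\delta_0\ge1$ because $v_0$ contains every mode. Hence $\delta_i=\delta_{i+1}$ for some $i<N$. Put
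\[
\XX=\XX(v_i)=\XX(v_{i+1}),\qquad \NN=\NN(v_i)=\NN(v_{i+1}).
\]
By \eqref{eq:ret}, both subspaces are invariant under $A_r$ for all returns $r$ of $v_i$ in $v_{i+1}$. As the ladder is adapted, every $A_q$ maps each of them onto itself. Since $v_i$ contains every mode, it follows that $\IM B_q\subseteq\XX$ and $\NN\subseteq\ker C_q$ for all $q$. Finally, \eqref{eq:incl} gives
\[
\XX=A_{v_Ns}\XX\subseteq\NN(v_N)\subseteq\NN .
\]
Thus $C_{q'}A_vB_q=0$ for all $q$, $q'$ and $v$, which contradicts $f\ne0$.
\end{proof}

\begin{Remark}[Competing models need not be reversible]
Suppose that $f$ has a reversible minimal realization of dimension $n\ge1$. Then the experiments in the positive parts of Theorems~\ref{th:rat} and~\ref{th:irr} distinguish $f$ from every other map realized by a DTLSS of dimension at most $n$.

Indeed, take $N=2n$ above. Since $1\le\delta_0\le\delta_N\le2n$, we again find invariant subspaces $\XX\supseteq\IM B_q$ and $\NN\subseteq\ker C_q$. Minimal realizations are span-reachable and observable \cite{PBS}, so $\XX=\mathbb{R}^n$ and $\NN=0$. The block matrix formed by \eqref{eq:block} then has rank $n$. For any DTLSS $(A'_q,B'_q,C'_q)$ with the same Markov-parameters on the factors of $v_Nsv_N$, this matrix factors through $A'_s$. If that DTLSS has dimension at most $n$, then $A'_s$ is invertible. In the test word $s_{4n+4}$ the word $s$ contains both modes, so the DTLSS is reversible and realizes $f$. Lemma~\ref{lem:generic} now applies.
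\end{Remark}

\begin{proof}[Proof of Lemma \ref{lem:fun}]
Each $A_q$ is injective on $\mathcal{P}$, hence invertible, and $A_vF=F\circ g_v$. For $m=p=1$ take $B_q=A_qF$ and $C_qG=G(g_q(0))$. Then $C_{q'}A_vB_q=F(g_{qvq'}(0))$. For other $m$ and $p$, add zero columns to $B_q$ and zero rows to $C_q$.
\end{proof}

The intuition behind Lemma~\ref{lem:blind} is geometric. We let the modes act by rotations of $\mathbb{R}^4$ in such a way that every standard word is again a rotation, and consecutive standard words have centres at a fixed distance. Repeating a standard word, however often, does not change the distance to its centre. So each digit can move a point only by a bounded amount.

\begin{proof}[Proof of Lemma \ref{lem:blind}]
Identify $\mathbb{R}^4$ with the quaternions. Call a map $g(x)=\lambda x+\beta$ with $\lambda\in\{\pm\mathbf{i},\pm\mathbf{j},\pm\mathbf{k}\}$ a \emph{rotation} with multiplier $\lambda$. It is an isometry, and it has the unique fixed point $(1-\lambda)^{-1}\beta$, its \emph{centre}. Note that $|1-\lambda|=\sqrt2$. Put $\rho=1/\sqrt2$. Call two rotations \emph{neighbours} if their multipliers satisfy $\lambda\ne\pm\mu$ and their centres are at distance $\rho$.

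\emph{Step 1. If $g$ and $h$ are neighbours, then so are $g$ and $g\circ h$.}
Translate the centre of $g$ to $0$, so that $g(x)=\lambda x$ and $h(x)=\mu(x-\zeta)+\zeta$ with $|\zeta|=\rho$. Then
\[
(g\circ h)(x)=\lambda\mu x+\lambda(1-\mu)\zeta .
\]
The multiplier $\lambda\mu$ lies in $\{\pm\mathbf{i},\pm\mathbf{j},\pm\mathbf{k}\}$ and differs from $\pm\lambda$. The centre is $(1-\lambda\mu)^{-1}\lambda(1-\mu)\zeta$. It has modulus $\rho$, because the modulus is multiplicative.

\emph{Step 2. The standard words.}
Let
\[
g_1(x)=\mathbf{i}x,\qquad g_2(x)=\mathbf{j}x+1 .
\]
The centres are $0$ and $(1-\mathbf{j})^{-1}$, so these rotations are neighbours. By Step 1, if $g$ and $h$ are neighbours, then so are $g$ and $g^a\circ h$ for every $a\ge0$. Induction on \eqref{eq:std} shows that $g_{s_{k-1}}$ and $g_{s_k}$ are neighbours for all $k\ge1$. Writing $\zeta_k$ for the centre of $g_{s_k}$, we have $\zeta_0=0$ and $|\zeta_k-\zeta_{k-1}|=\rho$.

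\emph{Step 3. Every prefix $\xi$ of $s_k^\infty$ satisfies $|g_\xi(0)-\zeta_k|\le k\rho$.}
This is clear for $k=0$. For $k\ge1$, write $\xi=s_k^a\xi'$ with $\xi'$ a proper prefix of $s_k$. By \eqref{eq:std}, $\xi'$ is a prefix of $s_{k-1}^\infty$. Since $g_{s_k}$ is an isometry which fixes $\zeta_k$, induction gives
\[
|g_\xi(0)-\zeta_k|=|g_{\xi'}(0)-\zeta_k|\le|g_{\xi'}(0)-\zeta_{k-1}|+\rho\le k\rho .
\]

\emph{Step 4. The system.}
Let $v$ be a factor of $s_K^\infty$, and choose $\xi$ such that $\xi v$ is a prefix of $s_K^\infty$. As $g_\xi$ is an isometry, Step 3 gives
\[
|g_v(0)|=|g_{\xi v}(0)-g_\xi(0)|\le2K\rho=\sqrt2K .
\]
The coordinates of $g_v(0)$ are integers. Put $b=\lfloor\sqrt2K\rfloor$ and
\[
F(x)=\prod_{l=-b}^{b}(\operatorname{Re}x-l).
\]
Then $F(g_v(0))=0$ for all factors $v$ of $s_K^\infty$, whatever the digits. On the other hand, $g_{2211}(x)=x+1+\mathbf{j}$, so $F(g_v(0))\ne0$ for $v=(2211)^{b+1}$.

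Let $\mathcal{P}$ consist of the functions $G_1(x_1)+\cdots+G_4(x_4)$, where $x_1,\ldots,x_4$ are the coordinates and each $G_i$ is a polynomial of degree at most $2b+1$. This space contains $F$ and has dimension $8b+5\le12K+5$. Each $g_q$ is a signed permutation of the coordinates followed by a translation, so composition with $g_q$ preserves $\mathcal{P}$. Lemma~\ref{lem:fun} now provides $f_K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:near}]
Let $\Pi$ be the orthogonal projection onto the subspace, and put $E(M)=(I-\Pi)M\Pi$. The subspace is invariant under $M$ if and only if $E(M)=0$. Inserting $\Pi+(I-\Pi)$ between the factors gives
\[
\|E(MM')\|\le\|E(M)\|\,\|M'\|+\|M\|\,\|E(M')\| .
\]
Write $A_q=I+\Delta_q$ and $\theta=\max_q\|E(\Delta_q)\|$. By induction, every product $M$ of $k$ of the matrices $\Delta_q$ satisfies $\|E(M)\|\le k\varepsilon^{k-1}\theta$.

Let $\ell=\max_j|r_j|$. Expanding the product $A_{r_j}$ and using $E(A_{r_j})=E(I)=0$, we get
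\[
\Big\|\sum_{q\in Q}[r_j]_q\,E(\Delta_q)\Big\|
\le\sum_{k=2}^{\ell}\binom{\ell}{k}k\,\varepsilon^{k-1}\theta
=\ell\big((1+\varepsilon)^{\ell-1}-1\big)\theta .
\]
The matrix $([r_j]_q)_{j,q}$ is invertible. If $\kappa$ is the largest absolute row sum of its inverse, then
\[
\theta\le\kappa\ell\big((1+\varepsilon)^{\ell-1}-1\big)\theta .
\]
Choose $\varepsilon\in(0,1)$ so small that the coefficient of $\theta$ on the right is less than one. Then $\theta=0$, so $E(A_q)=0$ for all $q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} P. Arnoux and G. Rauzy. Repr\'esentation g\'eom\'etrique de suites de complexit\'e $2n+1$. \emph{Bull. Soc. Math. France} 119, 1991.

\bibitem{Tree} V. Berth\'e, C. De Felice, F. Dolce, J. Leroy, D. Perrin, C. Reutenauer and G. Rindone. Acyclic, connected and tree sets. \emph{Monatsh. Math.} 176, 2015.

\bibitem{Density} V. Berth\'e, H. Goulet-Ouellet, C.-F. Nyberg-Brodda, D. Perrin and K. Petersen. Density of group languages in shift spaces. arXiv:2403.17892.

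\bibitem{BH} K. Bou-Rabee and W. P. Hooper. The extrinsic primitive torsion problem. \emph{Algebr. Geom. Topol.} 20, 2020.

\bibitem{DJP} X. Droubay, J. Justin and G. Pirillo. Episturmian words and some constructions of de Luca and Rauzy. \emph{Theoret. Comput. Sci.} 255, 2001.

\bibitem{HS} F. Herrlich and G. Schmith\"usen. An extraordinary origami curve. \emph{Math. Nachr.} 281, 2008.

\bibitem{Lot} M. Lothaire. \emph{Algebraic Combinatorics on Words}. Cambridge University Press, 2002.

\bibitem{MY} C. Matheus and J.-C. Yoccoz. The action of the affine diffeomorphisms on the relative homology group of certain exceptionally symmetric origamis. \emph{J. Mod. Dyn.} 4, 2010.

\bibitem{MH} M. Morse and G. A. Hedlund. Symbolic dynamics II. Sturmian trajectories. \emph{Amer. J. Math.} 62, 1940.

\bibitem{Mu} B. Mu et al. Identification of switched linear systems: persistence of excitation and numerical algorithms. arXiv:2112.02802.

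\bibitem{PB} M. Petreczky and L. Bako. On the notion of persistence of excitation for linear switched systems. arXiv:1103.1349.

\bibitem{PBS} M. Petreczky, L. Bako and J. H. van Schuppen. Realization theory of discrete-time linear switched systems. arXiv:1103.1343.

\bibitem{RPD} D. R\'acz, M. Petreczky and B. Dar\'oczy. A finite-sample bound for identifying partially observed linear switched systems from a single trajectory. arXiv:2503.13766.

\bibitem{SRD} T. Sarkar, A. Rakhlin and M. A. Dahleh. Nonparametric system identification of stochastic switched linear systems. \emph{IEEE Conference on Decision and Control}, 2019.

\bibitem{Sontag} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 2002.

\bibitem{Tij} R. Tijdeman. On the minimal complexity of infinite words. \emph{Indag. Math.} 10, 1999.

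\bibitem{VV} V. Verdult and M. Verhaegen. Subspace identification of piecewise linear systems. \emph{IEEE Conference on Decision and Control}, 2004.

\end{thebibliography}

\end{document}
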